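# Why Is the Best Regularization Multiplier Close to One? Sensitivity Curves of Maximum Entropy Density Estimation with Threshold Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Dudík, Phillips, and Schapire (2007) observed that $\ell_1$-regularized maximum entropy with variance-scaled threshold features predicts best when its regularization multiplier is near one, across species and sample sizes. We ask whether this reflects a universal constant. For smooth positive responses, we determine how the expected log loss depends on the multiplier, with exact constants. The dependence appears only at second order in the risk. If the response is monotone, the rescaled sensitivity curve converges to a universal function. We express this function through a Bessel process and show that its minimizer lies between one and two. If the response has a peak or a valley, no constant is optimal. The best multiplier for $m$ samples is then asymptotic to an explicit multiple of $(\ln m)^{3/11}m^{-1/22}$, a function that varies by less than 15% between ten samples and a million.

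**Keywords:** maximum entropy, density estimation, regularization, taut string, species distribution modeling

## 1. Introduction

Maximum entropy (maxent) density estimation with $\ell_1$ regularization is a standard tool for modeling species distributions. Given $m$ samples, it returns the distribution closest to a default estimate among those whose feature expectations are within $\beta_j$ of the empirical averages. Dudík, Phillips, and Schapire (2007) take $\beta_j=\beta\tilde\sigma[f_j]/\sqrt m$, where $\tilde\sigma[f_j]$ is the sample standard deviation of the feature $f_j$. This leaves a single *multiplier* $\beta$, which they denote by $\beta_0$. They call the graph of test log loss against $\beta$ a *sensitivity curve*.

For threshold features, their curves have a minimum near $\beta=1$ for four bird species and over a range of sample sizes. Their performance guarantees do not predict this, since they call for a multiplier large enough to cover all deviations simultaneously. In this paper, we ask where the minimum of the sensitivity curve lies and why it hardly moves.

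For one environmental variable with a smooth positive response, we prove that the expected excess log loss is
$$R_m^\circ+(1+o(1))\Big[\Phi(\beta)\frac{\ln m}{m}+A\,\frac{\beta^{5/3}}{m^{5/6}}\Big].$$
Here $R_m^\circ=O(m^{-2/3})$ does not depend on $\beta$. The function $\Phi$ is the same for every response and every default estimate. The constant $A$ is an explicit sum over the peaks and valleys of the response.

If $A=0$, the optimal multiplier converges to a universal constant $\beta^\star\in(1,2)$. If $A>0$, it is asymptotic to
$$\beta_m^\circ=\Big(\frac{\zeta(2)\ln m}{5A\,m^{1/6}}\Big)^{3/11},\tag{1}$$
where $\zeta(2)=\sum_k k^{-2}$. This tends to zero, but it is stationary at $m=e^6\approx400$ and depends on the curvature of a single peak only through an eleventh root. Both conclusions extend to several variables that are independent under the default estimate.

### 1.1 Previous Work

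Multipliers for maxent were tuned empirically by Phillips and Dudík (2008). With one variable and threshold features, maxent is a weighted total variation estimator, or *taut string*. For constant weights, Davies and Kovac (2001, 2004) obtain rates and describe the flattening of extremes, and Bassett and Sharpnack (2019) prove the minimax Hellinger rate. In regression, Mammen and van de Geer (1997) show that the estimator behaves like isotonic regression on monotone stretches for a wide range of tuning parameters. Such first-order results cannot distinguish between multipliers in that range.

More recently, Chatterjee (2024) gave pointwise bounds through a min-max formula. Ghoshal, Goswami, and Chatterjee (2026) and Ota, Kuzumoto, and Imaizumi (2026) derived limit laws where the signal is locally constant. The interior law of Ota et al. is the constant-weight counterpart of the limit that we meet as $\beta\to0$. To our knowledge, a second-order risk expansion, and the exact asymptotics of the optimal tuning parameter that it yields, have not been obtained before for a total variation density estimator.

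Lifshits and Setterqvist (2015) studied the energy of a taut string around Brownian motion in a tube of constant width. Lifshits and Podchishchailov (2024) evaluated it, and Blinova and Lifshits (2020) treated growing tubes for which the constant-width law persists. We need a tube of width proportional to $\sqrt t$, where that law changes. Our formula uses the decomposition of energy by slopes from Lifshits and Podchishchailov, and counts crossings in the spirit of Łochowski (2017).

## 2. Preliminaries

The sample space $\mathcal X=\{1,\dots,N\}$ is ordered by an environmental variable. The default estimate $q_0$ satisfies $0<q_0(j)\le1/m$; otherwise $\mathcal X$ and $q_0$ may vary arbitrarily with $m$. Put $t_j=\sum_{i\le j}q_0(i)$ and identify $j$ with the cell $[t_{j-1},t_j)$. The target distribution is $\pi(j)=\int_{t_{j-1}}^{t_j}g$ for a fixed density $g$ on $[0,1]$, called the *response*.

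**Definition 1.** A response is *regular* if it is positive and twice continuously differentiable on $[0,1]$, $g'(0)g'(1)\ne0$, and $g''\neq0$ wherever $g'=0$.

We assume regularity throughout. Let $G$ be the distribution function of $g$. Let $F$ be the empirical distribution function, evaluated at the points $t_j$ and interpolated linearly. Write
$$s(u)=\sqrt{u(1-u)},\qquad b=\beta/\sqrt{m-1}.$$
The threshold feature $f_j(i)=\mathbf 1\{i>j\}$ then has $\beta_j=b\,s(F(t_j))$. Let $w$ interpolate these values linearly, with $w(0)=w(1)=0$. We keep only the *active* thresholds, those with $0<F(t_j)<1$. The others have $\beta_j=0$ and would make the log loss infinite.

The maxent constraints are strictly feasible, so the solution is a Gibbs distribution. We represent it by a positive step density $p$ on $[0,1]$, with distribution function $P$. The Kuhn-Tucker conditions are:

(K1) $|P-F|\le w$ at active thresholds, and $p$ jumps nowhere else.

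(K2) $P=F+w$ where $p$ jumps up, and $P=F-w$ where $p$ jumps down.

Up to a constant independent of $\beta$, the expected log loss under $\pi$ is
$$R_m(\beta)=\mathrm E\int_0^1\ell,\qquad \ell=g\ln(g/p)-g+p\ge0 .$$

Let $\tau(x)=\min\{x,1-x\}$. Let $\rho(x)$ be the distance from $x$ to the zeros of $g'$, with $\rho\equiv1$ if there are none. Then
$$|g'|\asymp\rho,\qquad v:=b\,s(G)\asymp\beta\sqrt{\tau/m}.$$
Positive constants $c,C$ depend only on $g$, and on $B$ when $\beta\le B$ is assumed. We always take $m$ large, and write $\|\cdot\|_2$ for the $L^2$ norm of a random variable.

Put $\xi=F-G$. The maximal Bernstein inequality for the empirical process (Shorack and Wellner, 1986, Chapter 11) gives, for every interval $I$ and every $\eta>0$,
$$\Pr\big[\operatorname{osc}_I\xi>\eta\big]\le C\exp\Big(-\frac{cm\eta^2}{|I|+\eta}\Big),\tag{2}$$
where osc denotes supremum minus infimum. Interpolation is harmless here: it enlarges $I$ by at most $2/m$ and changes $G$ by $O(m^{-2})$, while (2) is trivial for $\eta\le1/m$. Since $\xi(0)=\xi(1)=0$, Equation (2) also bounds $\xi$ itself.

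## 3. Taut String Background

**Definition 2.** A *tube* on an interval is a pair of continuous functions $D<U$. A continuous $H$ with $D\le H\le U$ is *taut* if it is convex on every interval where $H>D$ and concave on every interval where $H<U$.

By (K1) and (K2), $P$ is taut in $F\pm w$ between the extreme active thresholds. Any line lying in a tube is taut. We write $H'$ for the right derivative. Our main tool is a form of the standard comparison principle for obstacle problems.

**Lemma 3.** *If $H_1,H_2$ are taut in the same tube, then $|H_1-H_2|$ is convex. In particular, if $|H_1-H_2|\le a$ on $[x-r,x+r]$, then $|H_1'(x)-H_2'(x)|\le a/r$.*

**Proof.** Where $H_1>H_2$, we have $H_1>D$ and $H_2<U$, so $H_1-H_2$ is locally convex. The reverse case is symmetric. A continuous non-negative function that is locally convex where it is positive is convex. ∎

**Lemma 4.** *Suppose that a sequence of tubes converges to a tube, locally uniformly on an open interval, and let $H_n$ be taut in the $n$th tube. Along a subsequence, $H_n$ converges to a taut $H$, and $H_n'(u)\to H'(u)$ wherever $H$ is differentiable.*

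**Proof.** Near any point, some constant function lies in all but finitely many of the tubes. By Lemma 3, the $H_n$ are locally uniformly Lipschitz, so a subsequence converges locally uniformly. Near a point where $H>D$, the $H_n$ are eventually convex. Hence $H$ is convex there and the derivatives converge. The case $H<U$ is symmetric. ∎

When $H'$ is unique, the derivatives converge along the full sequence. By Skorokhod's representation, this also applies to random tubes converging in distribution.

Now let $W$ be a two-sided Brownian motion. For $\beta\ge0$, let $H_\beta$ be taut in
$$W(u)\pm\sqrt{1+\beta^2u},\qquad 1+\beta^2u>0.\tag{3}$$
Define $\mathcal E(\beta)=\mathrm E[H_\beta'(0)^2]$ and, for $\beta>0$,
$$\Phi(\beta)=\frac{2\,\mathcal E(\beta)}{3\beta^2}+\frac{\beta^2}{12}.$$
The following lemma is proved in Appendix A.

**Lemma 5.** *Almost surely, $H_\beta$ exists, has a unique derivative, and is differentiable at zero. The function $\mathcal E$ is positive, continuous and non-increasing on $[0,\infty)$, with $\mathcal E(0)=\zeta(2)/4$. For $\beta>0$,*
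$$\mathcal E(\beta)=\mathrm E\left[\exp\Big(-\frac{\beta^4}{8}\int_0^{\vartheta}(\Xi_t-1)^2dt\Big)\,\frac{\beta\,M\big(\beta\sqrt{\coth(\beta^2\vartheta/4)}\big)}{\sqrt{2\sinh(\beta^2\vartheta/2)}}\right].\tag{4}$$
*Here $\Xi$ is a three-dimensional Bessel process started at $0$, $\vartheta$ is its hitting time of $2$, and $M(z)=\int_0^\infty e^{-az-a^2/2}da$. The function $\Phi$ is strictly convex, and its minimizer $\beta^\star$ lies in $(1,2)$.*

## 4. Expanding the Loss on the Target Distribution

Define
$$A=\frac{2\cdot3^{2/3}}{5}\sum_{z:\,g'(z)=0}\frac{|g''(z)|^{1/3}\,s(G(z))^{5/3}}{g(z)},\qquad \Psi_m(\beta)=\Phi(\beta)\frac{\ln m}{m}+A\frac{\beta^{5/3}}{m^{5/6}}.$$
In this section $m^{-1/6}\le\beta\le m^{1/5}$, and $B\ge1$ is fixed. We call a quantity *negligible* if it is $o(\Psi_m(\beta))$ uniformly over the values of $\beta$ under consideration. Note that $\Phi(\beta)\asymp\beta^2+\beta^{-2}$.

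We divide $[0,1]$ using the cutoffs
$$x_0=\frac{\sqrt{\ln m}}{\beta^2m},\qquad x_1=\frac{1}{\beta^2m^{1/3}\ln m},$$
$$x_2=\max\{x_1,\,m^{-1/3},\,Kb^{2/3}\},\qquad \rho_0=\max\{m^{-1/5},\,Kb^{1/3}\},$$
where $K$ is a sufficiently large constant depending on $g$. All four tend to zero uniformly.

### 4.1 A Local Error Bound

Let $\varepsilon=1/(mv)+v/\tau+\sqrt{v\rho}+v^{2/3}$. In pointwise arguments, $\varepsilon,v,\tau,\rho$ are evaluated at $x$.

**Lemma 6.** *There is a constant $C_0$ such that, for $C_0\varepsilon\le\eta\le1$,*
$$\Pr\Big[\sup_{|y-x|\le v}|p(y)-g(x)|>\eta\Big]\le Ce^{-cmv\eta}.$$

**Proof.** Let $r=8v/\eta$ and $J=[x-r,x+r]$. Then $r\le8\tau/C_0$ and $m\tau\ge C_0mv\eta\ge C_0^2$. For large $C_0$, the function $G$ stays within $C(\rho r^2+r^3)\le v/8$ of its tangent at $x$ throughout $J$.

By (2), outside an event of probability $Ce^{-cmv\eta}$, we have $\operatorname{osc}_J\xi\le v/8$, and $|\xi|\le\tau/C_0$ on the cells meeting $J$. The thresholds bounding those cells are then active, and $v/2\le w\le2v$ on $J$. So the line $F(x)+g(x)(y-x)$ lies in the tube on $J$ and is within $3v$ of $P$. Lemma 3 gives $|p(y)-g(x)|\le6v/r<\eta$ for $|y-x|\le r/2$. ∎

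Let $\bar\ell=\ell\,\mathbf 1\{|p-g|\le g/2\}$. Since $\bar\ell\le C\min\{1,(p-g)^2\}$, Lemma 6 implies
$$\|\bar\ell(x)\|_2\le C\varepsilon^2.\tag{5}$$
Appendix B shows that this truncation is harmless.

**Lemma 7.** *For $\beta\le B$, the quantity $\mathrm E\int(\ell-\bar\ell)$ is negligible.*

### 4.2 The Loss near the Ends of the Range

Variance scaling makes the tube narrow near $0$ and $1$, and maxent overfits there. The definition of $\varepsilon$ gives
$$\varepsilon^2\le \frac{C}{\beta^2m\tau}\qquad\text{if }\beta\le B\text{ and }\tau=O(\beta^{-2}m^{-1/3}).\tag{6}$$

**Lemma 8.** *Uniformly for $\beta\le B$,*
$$\mathrm E\int_{x_0\le\tau\le x_1}\bar\ell=(1+o(1))\frac{2\,\mathcal E(\beta)}{3\beta^2}\cdot\frac{\ln m}{m}.$$

**Proof.** Take any sequence of triples $(m,\beta,x)$ with $m\to\infty$, $x\in[x_0,x_1]$ and $\beta\to\beta_\infty\in[0,B]$. Put $a=\beta\sqrt{g(0)x/m}$ and
$$H(u)=\big[P(x+\beta^2xu)-F(x)-g(x)\beta^2xu\big]/a .$$
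On compact subsets of $\{1+\beta_\infty^2u>0\}$, the rescaled tube has center
$$\big[\xi(x+\beta^2xu)-\xi(x)\big]/a+O\big((\beta^2xm^{1/3})^{3/2}\big).$$
The remainder tends to zero. Since $\beta^2x\to0$ and $m\beta^2x\to\infty$, the first term converges to $W$ by the invariance principle for the local empirical process. Since $mx\to\infty$, the half-width converges in probability to $\sqrt{1+\beta_\infty^2u}$.

By Lemmas 4 and 5, $\sqrt{\beta^2mx/g(0)}\,(p(x)-g(x))$ converges in distribution to $H_{\beta_\infty}'(0)$. Equations (5) and (6) supply uniform integrability, so $\beta^2mx\,\mathrm E\bar\ell(x)\to\mathcal E(\beta_\infty)/2$. As the sequence was arbitrary,
$$\mathrm E\bar\ell(x)=(1+o(1))\frac{\mathcal E(\beta)}{2\beta^2mx}$$
uniformly. The right end contributes equally, and $\ln(x_1/x_0)\sim\frac23\ln m$. ∎

### 4.3 The Loss at Peaks and Valleys

**Lemma 9.** *The difference $\mathrm E\int_{\rho<\rho_0}\bar\ell-A\beta^{5/3}m^{-5/6}$ is negligible.*

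**Proof.** If $\beta<m^{-1/12}$, Equation (5) bounds both terms by $C(1/(\beta^2m)+\rho_0^5)\le C/(\beta^2m)$, which is negligible.

Otherwise $mb^{5/3}\to\infty$ and $\rho_0=Kb^{1/3}$. At a zero $z$ of $g'$, consider
$$H(u)=\big[P(z+b^{1/3}u)-F(z)-g(z)b^{1/3}u\big]/b .$$
By (2), its tube converges in probability to $g''(z)u^3/6\pm s(G(z))$. Define $u_0$ by $|g''(z)|u_0^3=3s(G(z))$. The odd function with derivative $\frac12g''(z)\max\{u^2,u_0^2\}$ is taut in the limiting tube: it follows one boundary, crosses linearly, and follows the other. Any other taut function differs from it by a constant, by Lemma 3, since a bounded convex function on $\mathbb R$ is constant.

Lemma 4 now gives, in probability,
$$b^{-2/3}(p-g)(z+b^{1/3}u)\to\tfrac12g''(z)(u_0^2-u^2)_+ .$$
For $|u|\le K$ we have $\varepsilon\le Cb^{2/3}$, so (5) allows us to take expectations and integrate. For $K>u_0$, the contribution of $z$ is asymptotic to
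$$b^{5/3}\,\frac{g''(z)^2}{8g(z)}\cdot\frac{16u_0^5}{15}.$$
These contributions sum to $Ab^{5/3}$. ∎

### 4.4 The Loss on Monotone Stretches

Most of the loss is incurred in $\mathcal B=\{\tau\ge x_2,\ \rho\ge\rho_0\}$. There we compare maxent, on the same sample, with an estimator that does not involve $\beta$.

On each maximal interval where $g$ increases, let $\hat G$ be the greatest convex minorant of $F$. Where $g$ decreases, use the least concave majorant. Thus $\hat g=\hat G'$ is a piecewise Grenander (1956) estimator. Let
$$\mathcal D=\{\tau\ge m^{-1/3},\ \rho\ge m^{-1/5}\}\supseteq\mathcal B,\qquad \delta=(m\rho^2)^{-1/3}.$$
The next bounds are of a familiar type (Kim and Pollard, 1990). We prove the version we need in Appendix C.

**Lemma 10.** *For each $x\in\mathcal D$ there is a random variable $T$ with $\Pr[T>t]\le Ce^{-c\sqrt t}$ such that*
$$|\hat g(x)-g(x)|\le T\rho\delta,\qquad|\hat G(x)-F(x)|\le T\rho\delta^2,$$
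*and the endpoints $\hat u\le x<\hat u'$ of the linear piece of $\hat G$ at $x$ are within $T\delta$ of $x$.*

Let $\ell^\circ=g\ln(g/\hat g)-g+\hat g$ at points of $\mathcal D$ where $|\hat g-g|\le g/2$, and let $\ell^\circ=0$ elsewhere. Then $\|\ell^\circ(x)\|_2\le C(\rho/m)^{2/3}$. Hence $R_m^\circ:=\mathrm E\int\ell^\circ$ is non-negative, is $O(m^{-2/3})$, and does not depend on $\beta$.

**Lemma 11.** *The difference $\mathrm E\int_{\mathcal B}(\bar\ell-\ell^\circ)-\frac{b^2}{4}\ln(1/x_2)$ is negligible.*

**Proof.** Fix $x\in\mathcal B$. We assume $g'(x)>0$, the other case being symmetric. Put
$$r=\sqrt{v/\rho},\qquad \nu=mv^2/r=(r/\delta)^3,\qquad\theta_0=\operatorname{sign}(g')\,b\,s'(G).$$
Taking $K$ large makes $r/\min\{\tau,\rho\}$ as small as we wish. Also $r\ge v$ and $r\ge1/m$.

Let $c_1=\frac12\inf|g'|/\rho$, choose $K_1\ge1$ with $c_1K_1^2\ge20$, and let $J_i=[x-iK_1r,\,x+iK_1r]$. For large $K$ we have $g'\ge c_1\rho$ on $J_3$. Define the event
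$$\Gamma=\big\{|\xi(x)|\le r,\ \ \operatorname{osc}_{J_3}\xi\le v/10,\ \ T\delta\le r\big\}.$$
By (2) and Lemma 10, $\Pr[\Gamma^c]\le C\exp(-c\nu^{1/6})$.

*Monotonicity.* On $\Gamma$, we have $|F-G(x)|\le Cr$ on $J_3$. So for large $K$, the thresholds in $J_3$ are active and $|w-v|\le v/10$ on $J_2$. Consider $Y=P-G-\xi(x)$ on $J_2$. It satisfies $|Y|\le1.2v$. It is at least $0.8v$ at upward jumps of $p$, and at most $-0.8v$ at downward jumps.

On an interval without upward jumps, $Y$ is concave with $Y''\le-c_1\rho$. Such an interval cannot have length $K_1r$, because its midpoint value would exceed the mean of its endpoint values by at least $c_1K_1^2v/8>2.4v$. Between consecutive upward jumps, concavity keeps $Y\ge0.8v$, which excludes downward jumps. Thus $p$ is non-decreasing on $J_1$, and its nearest jumps $u\le x<u'$ are upward and lie in $J_1$.

*Comparison.* Let $\varphi(y)=y+b\,s(y)$. Let $\varphi_-\le\varphi_+$ be the extreme values of $\varphi'$ on $F(J_1)$; both tend to one. We have $P=\varphi(F)$ at $u$ and $P\le\varphi(F)$ at the grid point $\hat u'$. Also $\hat G=F$ at $\hat u'$ and $\hat G\le F$ at $u$. Therefore
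$$p(x)\le\frac{P(\hat u')-P(u)}{\hat u'-u}\le\varphi_+\frac{F(\hat u')-F(u)}{\hat u'-u}\le\varphi_+\frac{\hat G(\hat u')-\hat G(u)}{\hat u'-u}\le\varphi_+\hat g(x).$$
The same argument on $[\hat u,u']$ gives $p(x)\ge\varphi_-\hat g(x)$. Hence, on $\Gamma$,
$$p(x)=(1+\theta)\,\hat g(x),\qquad|\theta-\theta_0|\le Cb\tau^{-3/2}r,\qquad|\theta_0|\le Cb\tau^{-1/2}.$$

*Remainders.* Let $\Delta=\bar\ell-\ell^\circ-g\theta_0^2/2-(\hat g-g)\theta_0$. On $\Gamma$, both $\theta$ and $|\hat g-g|\le\rho r$ tend to zero. So neither loss is truncated, and
$$\bar\ell-\ell^\circ=g\,(\theta-\ln(1+\theta))+(\hat g-g)\theta .$$
Consequently,
$$\mathrm E\big[|\Delta|\mathbf 1_\Gamma\big]\le C\big(b^3\tau^{-3/2}+b^2\tau^{-2}r+m^{-1/3}b\,\tau^{-3/2}r\big).$$
Since $r\le Cb^{1/2}\tau^{1/4}\rho^{-1/2}$ and $\tau\ge b^{2/3}$, the integral over $\mathcal B$ is $O((\beta^2+\beta^{4/3})/m)$, which is negligible.

On $\mathcal B$, each of $\varepsilon$, $\rho\delta$ and $|\theta_0|$ is at most $C(1+\nu)/(mv)$. By (5), Lemma 10 and the Cauchy-Schwarz inequality,
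$$\mathrm E\big[|\Delta|\mathbf 1_{\Gamma^c}\big]\le\frac{C(1+\nu)^2e^{-c\nu^{1/6}}}{(mv)^2}\le\frac{C\min\{1,1/\nu\}}{\beta^2m\tau}.$$
In a fixed neighborhood of the ends, $\nu\asymp(\tau/(x_1\ln m))^{3/4}$. As $\tau\ge x_1$, the integral over $\mathcal B$ is $O(\ln\ln m/(\beta^2m))$, which is also negligible.

*Cross term.* By Lemma 10 and $\mathrm E\xi=O(m^{-2})$, we have $|\mathrm E(\hat G-G)|\le Cm^{-2/3}\rho^{-1/3}$ on $\mathcal B$. Integrate by parts on each component of $\mathcal B$, using $|\theta_0'|\le Cb\tau^{-3/2}$. This yields
$$\Big|\mathrm E\int_{\mathcal B}(\hat g-g)\theta_0\Big|\le Cbm^{-2/3}\big(x_2^{-1/2}+\rho_0^{-1/3}\big)\le C\beta/m,$$
which is negligible.

*Main term.* Since $s'(u)^2=1/(4u(1-u))-1$, the substitution $u=G(x)$ gives $\int_{\mathcal B}g\theta_0^2/2=\frac{b^2}{4}\ln(1/x_2)+O(b^2)$. ∎

### 4.5 The Sensitivity Curve

**Theorem 12.** *Let $g$ be regular and $B\ge1$. Uniformly for $m^{-1/6}\le\beta\le B$,*
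$$R_m(\beta)=R_m^\circ+(1+o(1))\,\Psi_m(\beta).\tag{7}$$
*Moreover, uniformly for $1\le\beta\le m^{1/5}$,*
$$R_m(\beta)\ge R_m^\circ+(1-o(1))\Big[\frac{\beta^2\ln m}{20m}+A\frac{\beta^{5/3}}{m^{5/6}}\Big].\tag{8}$$

**Proof.** We first check that $\mathrm E\int_{\mathcal B^c}\ell^\circ$ is negligible. The ends contribute at most
$$Cx_2m^{-2/3}\le C(\beta^{-2}+1+\beta^{2/3})/m .$$
Peaks and valleys occur only if $A>0$, and contribute at most
$$Cm^{-2/3}\rho_0^{5/3}\le C/m+C(b^{5/3})^{1/3}(1/m)^{2/3}.$$
This is negligible because $b^{5/3}=O(\Psi_m)$ and $1/m=o(\Psi_m)$. Lemmas 9 and 11 therefore give
$$\mathrm E\int_{\tau\ge x_2}\bar\ell=R_m^\circ+\frac{b^2}{4}\ln\frac1{x_2}+A\frac{\beta^{5/3}}{m^{5/6}}+o(\Psi_m(\beta)).\tag{9}$$
For $\beta\ge1$ we have $x_2\le Cm^{-1/5}$, and (8) follows from $\ell\ge\bar\ell\ge0$.

For $\beta\le B$ we have $m^{-1/3}\le x_2\le C\beta^{-2}m^{-1/3}$. So the logarithmic term in (9) equals $\beta^2\ln m/(12m)$ up to a negligible error. The region $\tau<x_0$ contributes $O(x_0)$ to $\mathrm E\int\bar\ell$. By (5) and (6), the region $x_1<\tau<x_2$ contributes $O(\ln\ln m/(\beta^2m))$. Both are negligible, and Lemmas 7 and 8 complete the proof of (7). ∎

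## 5. The Optimal Multiplier

We can now locate the minimum over all positive multipliers.

**Theorem 13.** *Let $g$ be regular, and let $\hat\beta_m$ satisfy $R_m(\hat\beta_m)\le\inf_{\beta>0}R_m(\beta)+1/m$.*

*(i) If $g$ is monotone, then $\hat\beta_m\to\beta^\star\in(1,2)$.*

*(ii) Otherwise, $\hat\beta_m/\beta_m^\circ\to1$, with $\beta_m^\circ$ given by Equation (1).*

**Proof.** By (7),
$$R_m(\hat\beta_m)\le R_m^\circ+(1+o(1))\Psi_m(1)=O(m^{-2/3}).\tag{10}$$
We show that this confines $\hat\beta_m$ to the range covered by (7).

*Small multipliers.* Let $p$ be the solution for $\beta'=m^{-1/6}$. Let $q$, with distribution function $Q$, be the solution for some $\beta\le\beta'$. Then $q$ is feasible for $\beta'$. By convexity, summation by parts and (K2),
$$\int\ln\frac pq\ge\int\frac{p-q}{p}=\sum_j(Q-P)(t_j)\Big[\frac1{p(t_j+)}-\frac1{p(t_j-)}\Big]\ge0 .$$
Now $\ell/g=\ln(g/p)+(p-g)/g$. We have $|P-F|\le Cm^{-2/3}$ between the extreme active thresholds, and the rest of $[0,1]$ has expected length $O(1/m)$. Integration by parts therefore gives $\mathrm E\int(p-g)/g=O(m^{-2/3})$, and likewise for $q$. Since $g$ is bounded above and below, (7) yields
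$$R_m(\beta)\ge cR_m(\beta')-Cm^{-2/3}\ge cm^{-2/3}\ln m .$$
By (10), this excludes $\beta\le m^{-1/6}$.

*Large multipliers.* Suppose $\beta\ge m^{1/5}$. With probability tending to one, $\sup|\xi|\le m^{-2/5}$. If $p$ has no jump in $[1/4,3/4]$, then $\int\ell\ge c$ because $g$ is not constant there. If it has one, (K2) gives $|P-G|\ge cm^{-3/10}$ at the jump. By Pinsker's inequality, $R_m(\beta)\ge cm^{-3/5}$, so (10) excludes these multipliers. Next choose $B\ge2$ with $B^2\ge40\Phi(1)$. For $B\le\beta\le m^{1/5}$, the bracket in (8) is at least $2\Psi_m(1)$, so (10) excludes these too.

*Minimization.* Equation (7) now implies
$$\Psi_m(\hat\beta_m)\le(1+o(1))\min_{m^{-1/6}\le\beta\le B}\Psi_m(\beta).$$
If $g$ is monotone, then $A=0$, and (i) follows from Lemma 5. Otherwise $A>0$, and $\Psi_m(\beta_m^\circ)=o(m^{-5/6})$ forces $\hat\beta_m\to0$. For any $\beta=t\beta_m^\circ$ tending to zero, we have $\Phi(\beta)\sim\zeta(2)/(6\beta^2)$, so
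$$\Psi_m(\beta)\sim A(\beta_m^\circ)^{5/3}m^{-5/6}\Big(\frac{5}{6t^2}+t^{5/3}\Big).$$
The last factor is strictly convex with its minimum at $t=1$. This proves (ii). ∎

**Corollary 14.** *Suppose there are $k$ environmental variables, with $k$ fixed, that are independent under $q_0$. Let $\pi$ be any distribution such that, for each variable, the marginals of $q_0$ and $\pi$ satisfy the assumptions of Section 2. Let $A$ be the average of the $k$ marginal constants. For maxent with threshold features of all the variables, conclusion (i) of Theorem 13 holds if $A=0$, and conclusion (ii) holds if $A>0$.*

**Proof.** Every Gibbs distribution is a product. So the regularized objective and the true log loss are both sums of $k$ marginal terms. Sum (7), (8) and the lower bounds in the preceding proof over the variables. ∎

As an illustration, take $g(x)=\frac12+3x(1-x)$, for which $A\approx0.381$. Equation (1) gives the following values.

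| $m$ | $10$ | $400$ | $10^5$ | $10^6$ |
|---|---|---|---|---|
| $\beta_m^\circ$ | 1.09 | 1.19 | 1.11 | 1.05 |

These are values of the asymptotic formula, and we have not bounded its error at these sample sizes. They show how an optimum that tends to zero can look like a constant near one. In the limit the difference is real: when $A>0$, a fixed multiplier exceeds $R_m^\circ$ by order $m^{-5/6}$, while the optimal one exceeds it by order $m^{-10/11}(\ln m)^{5/11}$.

## 6. Conclusion and Future Research Directions

Three effects determine the sensitivity curve of threshold features. Small multipliers overfit near the ends of the environmental range. Large multipliers bias the estimate on monotone stretches, through the slope of the variance scaling, and they also flatten peaks and valleys. The first two effects are universal and balance at $\beta^\star$. When the third is present, it eventually dominates the second and produces the drift in Equation (1).

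Our assumptions exclude responses that vanish at the ends of the range and variables that are dependent under the default estimate. Both occur in species data, and both remain open. It would also be useful to carry out the analysis for hinge features, and to determine whether cross-validation can detect risk differences as small as those in Theorem 12.

## Appendix A. Proof of Lemma 5

*Existence and uniqueness.* In a piecewise linear tube on a compact interval, a minimizer of $\int(H')^2$ is taut. Lemma 4 then gives existence in (3). The distance between two taut functions is convex by Lemma 3. For $\beta=0$ it is bounded, hence constant. For $\beta>0$ it tends to zero at the left end and is $o(u)$, hence zero.

For $\beta>0$, the substitution $t=1+\beta^2u$ and an affine change of values turn $H_\beta$ into the taut function $h=h_\beta$ in
$$V(t)\pm\beta\sqrt t,\qquad t>0,$$
where $V$ is a standard Brownian motion and $H_\beta'(0)=\beta h'(1)$. By scaling, $\mathrm E[h'(t)^2]=\mathcal E(\beta)/(\beta^2t)$. A taut function has countably many corners. By scale invariance, or translation invariance when $\beta=0$, a fixed point is almost surely not one of them.

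*Continuity.* Let $\beta\le B$ and $r\le1/(2B^2)$. If $|W|\le1/2$ on $[-r,r]$, the zero function lies in (3) there, and Lemma 3 gives $|H_\beta'(0)|\le2/r$. Thus $H_\beta'(0)$ has exponential tails, uniformly in $\beta\le B$. Together with Lemma 4, this shows that $\mathcal E$ is continuous.

*Convexity.* Let $\beta=(\beta'+\beta'')/2$ and $k=(h_{\beta'}+h_{\beta''})/2$, using the same $V$. Then $k$ lies in the tube of $h$, so tautness gives $(k-h)\,dh'\le0$. Hence
$$\int_1^2h'(k'-h')\ge\big[h'(k-h)\big]_1^2 .$$
The right side has mean zero by scaling, so $\mathrm E\int_1^2(h')^2\le\mathrm E\int_1^2(k')^2$. It follows that $\mathcal E(\beta)/\beta^2$ is convex and $\Phi$ is strictly convex.

*Counting crossings.* Consider lines $\Lambda(t)=at+y$ with $a>0$ and $y\ne0$. By the area formula, for almost every $y$ all zeros of $h-\Lambda$ have a non-zero derivative. Call those with a positive derivative *upcrossings*. The same formula gives
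$$\frac12\int_1^e(h')_+^2\,dt=\int_0^\infty\!\!\int_1^e(h'-a)_+\,dt\,da=\int_0^\infty\!\!\int_{\mathbb R}\#\{\text{upcrossings in }[1,e)\}\,dy\,da.\tag{11}$$
By symmetry, the left side has mean $\mathcal E(\beta)/(4\beta^2)$.

A *passage* is an interval on which $\Lambda$ goes from the upper boundary of the tube to the lower, staying strictly inside in between. On a passage, $|h-\Lambda|$ is convex, and $h-\Lambda$ starts non-positive and ends non-negative. So each passage contains exactly one upcrossing. Conversely, after an upcrossing, convexity keeps $h-\Lambda$ positive for as long as $\Lambda$ stays in the tube. The line eventually leaves the tube, and must therefore first meet the lower boundary. Going backward, it first meets the upper boundary. Thus upcrossings and passages correspond one to one.

Brownian scaling preserves $da\,dy$. So the expected measure of passages that start in $[e^i,e^{i+1})$ and cross in $[1,e)$ equals that of passages that start in $[1,e)$ and cross in $[e^{-i},e^{1-i})$. Summing over $i\in\mathbb Z$, we may count passages starting in $[1,e)$ when taking the expectation of (11).

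Let $X(t)=V(t)+\beta\sqrt t-at$. A passage begins with an excursion of $X$ above $y$ that reaches $y+2\beta\sqrt t$. Define
$$\kappa(a,t)=\lim_{\eta\downarrow0}\eta^{-1}\Pr\big[X\text{ reaches }y+2\beta\sqrt{\,\cdot\,}\text{ before }y\ \big|\ X(t)=y+\eta\big].$$
We apply the compensation formula for Brownian excursions (Revuz and Yor, 1999, Chapter XII), removing the deterministic drift by Girsanov's theorem. It gives $\frac12\mathrm E\int_1^e\kappa(a,t)\,dL_t^y$ for the expected number of passages starting in $[1,e)$, where $L^y$ is the semimartingale local time of $X$. Integration over $y$ replaces $dL^y_t$ by $dt$, and scaling gives $\kappa(a,t)=t^{-1/2}\kappa(a\sqrt t,1)$. Therefore
$$\mathcal E(\beta)=2\beta^2\int_0^\infty\kappa(a,1)\,da.\tag{12}$$

*Evaluation.* During a passage from time $1$ to time $e^r$, the process $Y=V-\Lambda$ moves from $-\beta$ to $\beta e^{r/2}$. Removing its drift $-a$ introduces the likelihood ratio
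$$\exp\big(-a\beta(1+e^{r/2})-a^2(e^r-1)/2\big).$$
Without drift, $Z_t=e^{-t/2}Y(e^t)$ is an Ornstein-Uhlenbeck process with drift $-Z/2$. On paths from $-\beta$ to $\beta$, its likelihood ratio relative to Brownian motion is
$$\exp\Big(\frac r4-\frac18\int_0^rZ_t^2\,dt\Big).$$
For fixed $a>0$, the product of the two ratios is bounded.

Brownian motion started at $-\beta+\eta$ reaches $\beta$ before $-\beta$ with probability $\eta/(2\beta)$. Conditioned on this event, it is a three-dimensional Bessel process shifted by $-\beta$. So $2\beta\kappa(a,1)$ is the expected product of the two ratios with $Z_t=\beta(\Xi_{t/\beta^2}-1)$ and $r=\beta^2\vartheta$. The integral of the first ratio over $a>0$ is
$$(e^r-1)^{-1/2}M\big(\beta\sqrt{\coth(r/4)}\big).$$
Substituting in (12) yields (4).

*Consequences.* The integrand in (4) is positive. It decreases in $\beta$, because $M(x)$ and $x/\sinh x$ decrease and $x\coth x$ increases. Using $\mathrm E e^{-a^2\vartheta/2}=2a/\sinh 2a$, we obtain
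$$\mathcal E(0)=\mathrm E\big[\vartheta^{-1/2}M(2/\sqrt\vartheta)\big]=\int_0^\infty\frac{2a\,e^{-2a}}{\sinh2a}\,da=\frac{\zeta(2)}4 .$$
This agrees with the constant-width value of Lifshits and Podchishchailov (2024).

For $z\ge1$ we have $M(z)\ge z/(1+z^2)\ge1/(2z)$. Since $(\Xi_t-1)^2\le1$ up to time $\vartheta$ and $\mathrm E\vartheta=4/3$, Jensen's inequality gives
$$\mathcal E(1)\ge\mathrm E\frac{e^{-\vartheta/8}}{4\cosh(\vartheta/4)}\ge\frac14\mathrm Ee^{-3\vartheta/8}\ge\frac{e^{-1/2}}4>\frac18 .$$
For $\beta\ge1$, we have $12\Phi(\beta)\le8\mathcal E(1)/\beta^2+\beta^2$, with equality at $1$. The right side has a negative derivative at $1$, so $\beta^\star>1$. Finally,
$$(\beta^\star)^2\le12\Phi(\beta^\star)\le\min_\beta\big(2\zeta(2)/\beta^2+\beta^2\big)=\sqrt{8\zeta(2)}<4 .$$
∎

## Appendix B. Proof of Lemma 7

If $[u,u']$ is a maximal interval on which $p$ is at most a given level, then (K2) gives
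$$P(u')-P(u)=F(u')-F(u)+w(u)+w(u').\tag{13}$$
At active thresholds, $w\ge\beta/m$. Taking the level $\min p$ shows that $p\equiv1$ or $p\ge\beta/m$. In either case,
$$\ell\le C\ln m+p.\tag{14}$$

Next, we claim that for every interval $I$,
$$\Big\|\int_Ip\,\Big\|_2\le C\big(|I|+\sup_Iv+1/m\big).\tag{15}$$
The increment of $F$ over $I$ satisfies this bound, so it suffices to show $\|P(x)-F(x)\|_2\le C(v+1/m)$. Between the extreme active thresholds, $|P-F|\le w$, and $\|w(x)\|_2\le C(v+1/m)$. Up to the right end of the first occupied cell, both $P$ and $F$ are at most $Cn_1/m$, where $n_1$ counts the samples in that cell. View the samples as drawn from $g$. Given that the smallest is some $y\le1/2$, the count $n_1-1$ is dominated by a binomial variable of bounded mean, and the case $y>1/2$ has exponentially small probability. So $\|n_1\|_2\le C$. The right end is symmetric, and (15) follows.

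*The region $\tau\ge x_0$.* Here $\varepsilon\to0$ uniformly and $v\ge1/m$. Cover the region by consecutive intervals $[x,x+v(x)]$. By Lemma 6 with $\eta=\min g/4$, we have $\ell=\bar\ell$ on such an interval except with probability $Ce^{-cmv}$. By (14), (15) and the Cauchy-Schwarz inequality, the region contributes at most
$$C\ln m\int_{\tau\ge x_0}e^{-c\beta\sqrt{m\tau}}\,dx\le\frac{C\ln m}{\beta^2m}\,e^{-c(\ln m)^{1/4}},$$
which is negligible.

*The region $\tau<x_0$.* Let $\lambda=(\ln m)^2/m$. Apply (2) on blocks of length about $\lambda$. Except with probability $m^{-10}$, the increment of $F$ on every interval of length at least $\lambda$ differs from that of $G$ by at most half the latter. The exceptional event contributes negligibly by (14).

Outside that event, suppose $x<x_0$ and $p(x)<\min g/2$. Apply (13) to the interval containing $x$ at level $p(x)$. It shows that $u'-u<\lambda$ and $p(x)\ge w(u')/\lambda$. The threshold $u'$ is active, and
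$$1/2\ge F(u')\ge\max\{1/m,F(x)\}\ge cx/(\ln m)^2 .$$
Hence $p(x)\ge c\beta\sqrt{mx}/(\ln m)^3$. It follows that $\int_0^{x_0}\ln_+(1/p)\le Cx_0\ln\ln m$. With (15), this gives $\mathrm E\int_0^{x_0}\ell\le Cx_0\ln\ln m$, which is negligible. The right end is symmetric. ∎

## Appendix C. Proof of Lemma 10

Let $J$ be the maximal interval of monotonicity containing $x$, and suppose that $g$ increases there. On $\mathcal D$ we have $\delta\le\rho$ and $\delta\le C\tau$, so $J\supseteq[x-c\delta,x+c\delta]$. Define
$$Z=1+\sup_y\frac{|\xi(y)-\xi(x)|}{\rho\delta\,(|y-x|+\delta)} .$$
Apply (2) on the intervals $|y-x|\le2^i\delta$ and use $m\rho^2\delta^3=1$. For $t\ge2$, this gives $\Pr[Z>t]\le C\sum_{i\ge0}e^{-ct2^i}\le Ce^{-ct}$.

Let $\Lambda(y)=F(x)+g(x)(y-x)$. The function $\rho$ is concave and non-negative on $J$, so $g'(x+t(y-x))\ge c(1-t)\rho(x)$ for $y\in J$ and $t\in[0,1]$. Taylor's formula then gives, for all $y\in J$,
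$$F(y)-\Lambda(y)\ge c\rho(y-x)^2-Z\rho\delta(|y-x|+\delta)\ge-CZ^2\rho\delta^2.\tag{16}$$
Thus $\hat G-\Lambda\ge-CZ^2\rho\delta^2$ on $J$. For $|y-x|\le c\delta$, we also have $\hat G-\Lambda\le F-\Lambda\le CZ\rho\delta^2$. Since $\hat G-\Lambda$ is convex, the first two claims hold with $T=CZ^2$.

If $y\in\{\hat u,\hat u'\}$, then $F(y)=\hat G(x)+\hat g(x)(y-x)$, so $F(y)-\Lambda(y)\le CZ^2\rho\delta|y-x|$. Together with the first inequality in (16), this gives $|y-x|\le CZ^2\delta$. ∎
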